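# Locally Characteristic Kernels and the Small Jumps of Infinitely Divisible Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a kernel mean is needed to identify a probability measure when the kernel is a symmetric infinitely divisible density on $\mathbb R^d$. We prove three results, with no regularity assumption on the Lévy measure. First, we find all open sets on which the kernel mean determines the measure. In particular, every nonempty open set does so if and only if the associated Lévy process has unbounded variation in every direction. Second, every set of positive Lebesgue measure does so if the Blumenthal–Getoor index exceeds $3/2$ in every direction. Third, unbounded variation does not suffice for sets of positive measure. For each index in $(1,4/3)$ we construct a kernel on $\mathbb R$ whose distinct kernel means never agree on an interval, but can agree outside a set of arbitrarily small density. Testing at random locations therefore has a critical index of its own, which lies in $[4/3,3/2]$.

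## 1. Introduction

Let $k(x,y)=\kappa(x-y)$ be a bounded continuous positive-definite kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Let $m_P=\kappa*P\in\mathcal H$ be the kernel mean of a probability measure $P$. Nishiyama and Fukumizu (2016) introduced *convolutionally infinitely divisible* (CID) kernels, for which $\kappa$ is the density of a symmetric infinitely divisible law. They proved that CID kernels are characteristic: the function $m_P$ determines $P$. They also gave a convolution trick for computing its individual values.

This raises the question of which values are needed. We call $U\subset\mathbb R^d$ *determining* if $m_P=m_Q$ on $U$ implies $P=Q$. For the Gaussian kernel, $m_P$ is analytic, so every set of positive measure is determining. For the Laplace kernel on $\mathbb R$ and $P$ carried by $[0,\infty)$, the values of $m_P$ on $(-\infty,0)$ reveal a single exponential moment and nothing more. We show that the general answer depends on the small jumps of the Lévy process attached to $\kappa$.

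The first contribution is a complete answer for open sets. Let $V$ be the subspace of directions in which the process has bounded variation. An open set is determining if and only if its projection onto $V$ is dense in $V$ (Theorem 3.3).

The second and third contributions concern sets of positive measure. These govern the two-sample test of Chwialkowski et al. (2015), which compares kernel means at finitely many random locations. All such sets are determining when the Blumenthal–Getoor index exceeds $3/2$ in every direction (Theorem 4.2). This fails for suitable kernels of every index in $(1,4/3)$ (Theorem 4.4). For $d=1$ the results read as follows.

| Lévy process | All intervals determining | All sets of positive measure determining |
|---|---|---|
| bounded variation | never | never |
| index in $(1,4/3)$ | always | not always |
| index in $[4/3,3/2]$ | always | not decided here |
| index above $3/2$ | always | always |

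Earlier work gives sufficient conditions in terms of smoothness or decay. Chwialkowski et al. (2015) assume that the kernel is analytic. Alphonse and Martin (2021) treat radial Fourier multipliers under a Denjoy–Carleman condition. Beurling's theorem on zero sets of positive measure requires rapid decay of the tails of the spectrum (Koosis, 1988, Chapter VII). Our positive results cover kernels that are not even infinitely differentiable (Example 3.4). Berger and Schilling (2026) characterize a different unique continuation property, in which a function and its image under a Lévy generator vanish on the same open set.

For $d=1$, Theorem 3.3 can also be deduced from the classical theorems of de Branges (Koosis, 1988, Chapter VII) and Ingham (1934). Its new content is in dimension $d\ge2$, where the jump directions may change arbitrarily with the scale. Kargaev's example, in the same chapter of Koosis, shows that intervals and sets of positive measure behave differently for general spectra with gaps. Theorem 4.4 shows that this also happens under the constraints of the Lévy–Khintchine formula, and Theorem 4.2 shows that those constraints rule it out above index $3/2$. We know of no earlier version of these two theorems.

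The proof for open sets propagates smallness from fine to coarse scales, in the spirit of Bang (1953). The other two proofs use polynomials of degree about $\sqrt n$ in $n$ Boolean variables. Theorem 4.2 adapts the dimension count of Smolensky (1987); see Srinivasan (2022) for a related statement over finite fields. Theorem 4.4 combines a correction scheme of Menshov's type with interpolation on the window where a sum concentrates, a device used for probabilistic polynomials by Alman and Williams (2015).

Section 2 collects notation and three lemmas. Sections 3 and 4 treat open sets and sets of positive measure, respectively. Section 5 gives consequences for kernel methods, and Appendix A recalls the facts we need about the Boolean cube.

## 2. Preliminaries: CID Kernels and Determining Sets

We write $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. An *exponent* is a function
$$\psi(\xi)=\tfrac12\xi^\top A\xi+\int(1-\cos\xi\cdot x)\,\nu(dx),$$
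where $A$ is positive semidefinite and $\nu$ is a symmetric measure on $\mathbb R^d\setminus\{0\}$ with $\int(|x|^2\wedge1)\,\nu(dx)<\infty$. Every exponent satisfies
$$\psi(\xi+\eta)\le2\psi(\xi)+2\psi(\eta).\tag{1}$$
CID kernels are exactly the kernels with $\hat\kappa=e^{-\psi}\in L^1$. Put
$$\|f\|_\psi^2=(2\pi)^{-d}\int|\hat f|^2e^{\psi}\,d\xi .$$
The RKHS consists of the real continuous $f\in L^2$ with $\|f\|_\psi<\infty$ (Wendland, 2005, Theorem 10.12).

**Definition 2.1.** A kernel is *locally characteristic* if every nonempty open set is determining. It is *almost surely characteristic* if every set of positive Lebesgue measure is determining.

Define the linear subspace
$$V=\Big\{\theta\in\mathbb R^d:\ A\theta=0,\ \int(|\theta\cdot x|\wedge1)\,\nu(dx)<\infty\Big\}.$$
If $(X_t)$ is the Lévy process with exponent $\psi$, then $\theta\in V$ exactly when $\theta\cdot X_t$ has bounded variation (Sato, 1999, Theorem 21.9). By Fubini's theorem, this is also equivalent to $\int_1^\infty\psi(s\theta)s^{-2}ds<\infty$.

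The index of Blumenthal and Getoor (1961) in the direction $\theta\ne0$ is
$$\beta(\theta)=\inf\Big\{s>0:\int(|\theta\cdot x|^s\wedge1)\,\nu(dx)<\infty\Big\},$$
with the convention that $\beta(\theta)=2$ if $A\theta\neq0$. We shall use the following condition, which holds whenever $\beta(\theta)>3/2$ for all $\theta\ne0$:
$$\text{for every }\theta\ne0,\qquad A\theta\ne0\quad\text{or}\quad\limsup_{r\to0}r^{3/2}\,\nu\{|\theta\cdot x|>r\}=\infty.\tag{2}$$

**Lemma 2.2.** For every exponent $\psi$ there is an exponent $\psi'\le\psi$ that has no Gaussian part, has the same subspace $V$, and satisfies (2) if $\psi$ does.

**Proof.** Write $A=\sum_l v_lv_l^\top$. The measure $\frac18|t|^{-11/4}dt$ on $[-1,1]$ has second moment $1$. Delete $A$, and add to $\nu$ the images of this measure under the maps $t\mapsto tv_l$. Since $1-\cos y\le y^2/2$, we get $\psi'\le\psi$. If $A\theta=0$, the new jumps are orthogonal to $\theta$. Otherwise they give mass at least $cr^{-7/4}$ to $\{|\theta\cdot x|>r\}$ for small $r$. ∎

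**Lemma 2.3** (Ingham, 1934). Let $\omega\ge0$ be nondecreasing with $\int_1^\infty\omega(s)s^{-2}ds<\infty$, and let $\delta>0$. There is a smooth even probability density $u$ supported in $[-\delta,\delta]$ with $|\hat u(s)|\le Ce^{-\omega(|s|)}$.

**Proof.** Add $\sqrt s$ to $\omega$ to ensure smoothness. For each $j\ge j_0$, take $\lceil\omega(2^{j+1})\rceil$ copies of the uniform law on $[-3\cdot2^{-j},3\cdot2^{-j}]$, and convolve them all. The radii sum to less than $\delta$ if $j_0$ is large. For $2^j\le|s|<2^{j+1}$, each factor with index $j$ has Fourier transform at most $1/3$ in modulus. ∎

The next lemma turns a function with many zeros into a pair of probability measures.

**Lemma 2.4.** Let $k$ be a CID kernel with exponent $\psi$. Let $g(x)=\int e^{i\xi\cdot x}\Lambda(d\xi)$ be real and not identically zero, where $\int e^{2\psi}d|\Lambda|<\infty$. Then there are mutually singular probability measures $P,Q$ with $m_P=m_Q$ on $\{g=0\}$.

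**Proof.** Write $\psi=\psi_1+\psi_2$, where $\psi_2$ comes from the jumps with $|x|>1$. By the exponential series, $e^{\psi_2}$ is the Fourier transform of a finite signed measure. The function $\psi_1\ge0$ is smooth, and its derivatives of order at least two are bounded. Hence $|\nabla\psi_1|\le C\sqrt{\psi_1}$, and
$$\psi_1(\eta)\le\psi_1(\xi)+C\sqrt{\psi_1(\xi)}+C\qquad(|\eta-\xi|\le1).$$

Let $\varphi$ be real, with $\hat\varphi$ smooth and supported in the unit ball. The derivatives of $e^{\psi_1}\hat\varphi(\cdot-\xi)$ up to order $d$ are bounded by $C_\varphi e^{2\psi(\xi)}$. By Cauchy–Schwarz and Plancherel, its inverse Fourier transform has $L^1$ norm at most $C'_\varphi e^{2\psi(\xi)}$. Integrating against $\Lambda$ gives $\varphi g=\kappa*\mu$ for some real $\mu\in L^1$.

The admissible $\varphi$ form an infinite-dimensional space, so we can choose $\varphi\ne0$ with $\int\varphi g=0$. Then $\int\mu=0$. Since $\varphi$ is analytic, $\varphi g\not\equiv0$, and so $\mu\ne0$. Take for $P$ and $Q$ the normalized positive and negative parts of $\mu$. ∎

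## 3. Open Sets and Unbounded Variation

We first show that the support of an RKHS function is invariant under $V^\perp$ (Section 3.1). We then find the determining open sets (Section 3.2).

### 3.1 Propagation Along Small Jumps

**Lemma 3.1.** Let $\|f\|_\psi\le1$, let $n\ge1$ be an integer, and let $\rho$ be a probability measure with $2^{15}n\rho\le\nu$. Let $B,B'$ be open sets such that $B+h_1+\dots+h_j\subset B'$ whenever $n\le j\le2n$ and $h_1,\dots,h_j\in\operatorname{supp}\rho$. Then
$$\|f\|_{L^2(B)}\le9^n\|f\|_{L^2(B')}+18^{-n}.$$

**Proof.** Put $\lambda=2^{15}n$. The operator $Tf=\int f(\cdot+h)\rho(dh)$ has a Fourier multiplier $z(\xi)$ with $|z|\le1$. Thus
$$|1-z|^2\le2(1-\operatorname{Re}z)\le2\psi/\lambda.$$
Let
$$p(z)=\sum_{j=n}^{2n}\binom{2n}{j}z^j(1-z)^{2n-j}.$$
This polynomial involves only $z^n,\dots,z^{2n}$, and the absolute values of its coefficients sum to at most $9^n$. Minkowski's inequality gives $\|p(T)f\|_{L^2(B)}\le9^n\|f\|_{L^2(B')}$.

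The remaining terms of the binomial expansion of $(z+(1-z))^{2n}$ give $|1-p(z)|\le8^n|1-z|^n$. Since $\psi^ne^{-\psi}\le(n/e)^n$,
$$|1-p(z)|^2e^{-\psi}\le(64n/\lambda)^n\le18^{-2n}.$$
Therefore $\|f-p(T)f\|_{L^2}\le18^{-n}$. ∎

**Theorem 3.2.** Let $\psi$ be any exponent. If $\|f\|_\psi<\infty$, then $\operatorname{supp}f+V^\perp=\operatorname{supp}f$.

**Proof.** By Lemma 2.2 we may assume that $A=0$ and $\|f\|_\psi\le1$. Let $\Omega$ be the complement of $\operatorname{supp}f$. Let $W=\{w:\Omega+\mathbb Rw=\Omega\}$, which is a linear subspace, and let $\pi$ be the orthogonal projection onto $W^\perp$. If $\int(|\pi h|\wedge1)\,\nu(dh)<\infty$, then $W^\perp\subset V$, which is the assertion.

Suppose that the integral diverges. By compactness of the sphere, there is a unit vector $v\in W^\perp$ such that, for every $\eta>0$, it diverges on
$$K_\eta=\big\{h:\ 0<|\pi h|\le1,\ \big|\pi h-|\pi h|v\big|\le\eta|\pi h|\big\}.$$
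By symmetry, $-v$ has the same property. We claim that, for $a>0$,
$$x+[a,5a]v\subset\Omega\quad\Longrightarrow\quad x\in\Omega.\tag{3}$$
Given (3) for $\pm v$, no component of the intersection of $\Omega$ with a line parallel to $v$ can have a finite endpoint. Thus $v\in W$, a contradiction.

To prove (3), choose $\eta$ so small that the closed $6a\eta$-neighborhood of $x+[a,5a]v+W$ lies in $\Omega$. Let $\nu_l$ be the restriction of $\nu$ to $K_\eta\cap\{2^{-l-1}<|\pi h|\le2^{-l}\}$, and put $a_l=2^{-l}\nu_l(\mathbb R^d)$. Then $\sum a_l=\infty$. Choose $0\le a_l'\le a_l$ with $a_l'\to0$ and $\sum a_l'=\infty$. The measure $\nu'=\sum_{a_l>0}(a_l'/a_l)\nu_l\le\nu$ satisfies
$$\int|\pi h|\,\nu'(dh)=\infty,\qquad\lim_{r\to0}r\,\nu'\{|\pi h|\ge r\}=0.$$

Order the mass of $\nu'$ by decreasing $|\pi h|$, splitting level sets proportionally when necessary. Cut it into consecutive pieces $2^{15}2^j\rho_j$, $j\ge0$, where each $\rho_j$ is a probability measure. There are numbers $r_j\downarrow0$ such that $r_{j+1}\le|\pi h|\le r_j$ on $\operatorname{supp}\rho_j$. The two properties of $\nu'$ give
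$$\sum_j2^jr_j=\infty,\qquad2^jr_j\to0.$$
For large $j_0$, let $j_1$ be the least integer with $\sum_{j_0\le j<j_1}2^jr_{j+1}\ge a$. By minimality,
$$\sum_{j_0\le j<j_1}2^{j+1}r_j\le2^{j_0+1}r_{j_0}+4a\le5a.$$

Let $B_{j_0}$ be the open ball $B$ of radius $a\eta$ about $x$. Obtain $B_{j+1}$ by adding to $B_j$ all sums of between $2^j$ and $2^{j+1}$ points of $\operatorname{supp}\rho_j$. Along any sequence of jumps used to reach $B_{j_1}$, the lengths $|\pi h|$ sum to a number in $[a,5a]$. Hence $B_{j_1}$ lies within $6a\eta$ of $x+[a,5a]v+W$, and $f$ vanishes there. Iterating Lemma 3.1 yields
$$\|f\|_{L^2(B)}\le\sum_{j\ge j_0}9^{2^j}18^{-2^j}.$$
Letting $j_0\to\infty$ shows that $f=0$ on $B$, which proves (3). ∎

### 3.2 Determining Open Sets

Let $\pi_V$ denote the orthogonal projection onto $V$.

**Theorem 3.3.** For a CID kernel on $\mathbb R^d$, a nonempty open set $U$ is determining if and only if $\pi_VU$ is dense in $V$. In particular, the kernel is locally characteristic if and only if $V=\{0\}$.

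**Proof.** Suppose that $\pi_VU$ is dense in $V$ and that $m_P-m_Q\in\mathcal H$ vanishes on $U$. By Theorem 3.2 it vanishes on the dense set $U+V^\perp$, and hence everywhere. Since CID kernels are characteristic, $P=Q$.

Conversely, suppose that $\pi_VU$ misses a neighborhood of some $y\in V$. Let $e_1,\dots,e_n$ be an orthonormal basis of $V$, and put
$$\omega(s)=\int\big(2\wedge s^2|\pi_Vx|^2\big)\,\nu(dx).$$
Then $\psi(\xi)\le\omega(|\xi|)$ on $V$, and
$$\int_1^\infty\omega(s)s^{-2}ds\le C\int(|\pi_Vx|\wedge1)\,\nu(dx)<\infty.$$
Apply Lemma 2.3 to $2\omega(ns)+\sqrt s$, and set $g(x)=\prod_lu(e_l\cdot(x-y))$. For small $\delta$, this function vanishes on $U$. Its spectral measure is carried by $V$, with density at most $C\exp(-2\psi(\xi)-\sqrt{|\xi|/n})$ in modulus. Lemma 2.4 shows that $U$ is not determining. ∎

**Example 3.4.**

1. Nondegenerate $\alpha$-stable kernels have $V=\{0\}$ for $\alpha\ge1$ and $V=\mathbb R^d$ for $\alpha<1$. Matérn kernels have $V=\mathbb R^d$, so their determining open sets are the dense ones.
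2. For $\kappa(x)\propto e^{-x_1^2-|x_2|}$, an open set is determining exactly when its projection onto the $x_2$-axis is dense.
3. Add to the exponent of a Matérn kernel the series
$$\sum_jr_j^{-\alpha}\big(1-\cos(r_j\,\xi\cdot v_j)\big),\qquad|v_j|=1,\quad1\le\alpha<2.$$
If $r_j\to0$ fast enough, then $\psi(\xi)=O(\log|\xi|)$ on infinitely many dyadic shells, so $\kappa\notin C^\infty$. For $\alpha=1$ we have $V=\{\theta:\sum_j|\theta\cdot v_j|<\infty\}$. Thus $v_j=(\cos\frac1j,\sin\frac1j)$ gives a locally characteristic kernel on $\mathbb R^2$, although the jump directions converge to a single line. If $\alpha>3/2$ and $v_j$ runs cyclically through a basis, then (2) holds.

## 4. Sets of Positive Measure and the Blumenthal–Getoor Index

Lemma 3.1 needs every relevant sum of jumps to land in the zero set. A set of positive measure can only be expected to contain most of them. Section 4.1 shows that this is enough above index $3/2$. Section 4.2 shows that it is not enough below index $4/3$.

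### 4.1 Index Above $3/2$

For $\sigma\in\{0,1\}^n$, write $|\sigma|=\sum_i\sigma_i$.

**Lemma 4.1.** For each $\gamma\in(0,1)$ there are an integer $t\ge1$ and $\varepsilon>0$ such that the following holds for all large even $q$, with $n=q^2$. Let $I_0,I_1\subset\{-tq,\dots,tq\}$ each have at least $\gamma tq$ elements, and put $L_i=\{\sigma:|\sigma|-n/2\in I_i\}$. For every real polynomial $p$ of degree at most $q$ on $\{0,1\}^n$, the set
$$\mathrm{Bad}=\{\sigma\in L_0:|p(\sigma)|>e^{-13tq}\}\cup\{\sigma\in L_1:|p(\sigma)|<1\}$$
has at least $\varepsilon2^n$ elements.

**Proof.** Put $K=n/2-tq$ and $w=\lceil\gamma tq\rceil$. Let $\mathcal D_K$ be the space of functions of degree at most $K$. Each $g\in\mathcal D_K$ has components $G_0,\dots,G_K$ as in Proposition A.1. Let $\mathcal D'$ be the subspace on which $G_j=0$ for all $j\le K-w$.

For $g\in\mathcal D'$, each $G_j$ has degree less than $w$. Apply Lagrange interpolation at any $w$ distinct integers in $[K,n-K]$, an interval of length $2tq$. The maximum of $\|G_j\|$ on this interval is at most its maximum at the nodes times
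$$\sum_{i=1}^w\frac{(2tq)^{w-1}}{(i-1)!\,(w-i)!}=\frac{(4tq)^{w-1}}{(w-1)!}\le e^{4tq}.$$
For $K-w<j\le K\le\ell\le n-K$, the binomial coefficients in (10) lie between $1$ and $2^{4tq}$. Write $\|\cdot\|_i$ for the $\ell^2(L_i)$ norm. Since $\sqrt{2tq+1}\,2^{2tq}e^{4tq}\le e^{6tq}$ for large $q$, we obtain
$$\|g\|_0\le e^{6tq}\|g\|_1,\qquad\|g\|_1\le e^{6tq}\|g\|_0\qquad(g\in\mathcal D').\tag{4}$$
Moreover, $\|g\|_0=0$ forces $g=0$.

The codimension of $\mathcal D'$ in $\mathcal D_K$ is $c=\dim\mathcal D_{K-w}+w\binom n{K-w}$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function. By the de Moivre–Laplace theorem, as $q\to\infty$,
$$2^{-n}(\dim\mathcal D_{K-q}-2c)\to\bar\Phi(2t+2)-2\bar\Phi(2(1+\gamma)t)-4\gamma t\,\phi(2(1+\gamma)t).$$
Fix $t$ so large that this limit is positive, and call the limit $2\varepsilon$.

Suppose that $|\mathrm{Bad}|<\varepsilon2^n$. Counting linear conditions gives a nonzero $g\in\mathcal D_{K-q}$ that vanishes on $\mathrm{Bad}$ and satisfies $g\in\mathcal D'$ and $pg\in\mathcal D'$. By (4),
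$$\|g\|_0\le e^{6tq}\|g\|_1\le e^{6tq}\|pg\|_1\le e^{12tq}\|pg\|_0\le e^{-tq}\|g\|_0 .$$
Thus $g=0$, a contradiction. ∎

**Theorem 4.2.** Let $\psi$ be an exponent satisfying (2). If $f\ne0$ is real and $\|f\|_\psi<\infty$, then $\{f=0\}$ has Lebesgue measure zero. Consequently, every CID kernel satisfying (2) is almost surely characteristic.

**Proof.** By Lemma 2.2 we may assume that $A=0$. Fix a Borel version of $f$, and let $E_0=\{f=0\}$.

*Step 1: choice of jumps.* By (2), $r^{3/2}\nu\{r<|x|\le2r\}$ is unbounded as $r\to0$. Cover $\mathbb R^d$ by finitely many cones $\{x:x\cdot e\ge|x|/2\}$ with $|e|=1$. Along a sequence $r\to0$ we obtain numbers $\lambda$ and probability measures $\rho$, with means $\bar h$, such that
$$\lambda\rho\le\nu,\qquad r^{3/2}\lambda\to\infty,\qquad\operatorname{supp}\rho\subset\{|x|\le2r\},\qquad|\bar h|\ge r/2.$$
We may assume that $\bar h/|\bar h|$ converges to a unit vector $v$. All limits below are taken along this sequence.

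We claim that almost every line parallel to $v$ lies, up to a null set, either in $E_0$ or in its complement. Suppose otherwise. Multiply $f$ by a large constant and put $E_1=\{|f|\ge2\}$. There are then $R>0$, $\gamma\in(0,1)$ and a bounded set $X$ of positive measure such that
$$\big|\{\tau\in[-R,R]:x+\tau v\in E_i\}\big|\ge2\gamma R\qquad(x\in X,\ i=0,1).$$
Take $t$ and $\varepsilon$ from Lemma 4.1. Choose an even integer $q\sim r^{-1/2}$, and put
$$n=q^2,\qquad b=\Big\lceil\frac R{tq|\bar h|}\Big\rceil,\qquad N=nb.$$
Then $b=O(q)$ and $N=O(r^{-3/2})$. In particular $N/\lambda\to0$ and $Nr^2\to0$. Also $tqb\bar h\to Rv$.

*Step 2: a random cube.* Let $x$ be uniform on $X$, and let $h_1,\dots,h_N$ have law $\rho$, all independent. For integers $|u|\le tq$, put $y_u=x+uRv/(tq)$, and let $I_i=\{u:y_u\in E_i\}$. By continuity of translation in $L^1_{\rm loc}$, the Riemann sum $|I_i|/(tq)$ converges in mean to $R^{-1}\int_{-R}^R1_{E_i}(x+\tau v)\,d\tau$. Hence $|I_0|,|I_1|\ge\gamma tq$ with probability tending to one.

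For $s\in\{0,1\}^N$, define
$$z(s)=x+\sum_j(s_j-\tfrac12)h_j,\qquad F(s)=f(z(s)).$$
If $|s|=N/2+ub$, then $z(s)-x$ is independent of $x$, with mean $ub\bar h$ and total variance at most $Nr^2$. Continuity of translation therefore gives
$$\mathbb P\big(y_u\in E_i,\ z(s)\notin E_i\big)\to0,\tag{5}$$
uniformly in such $s$ and in $|u|\le tq$.

*Step 3: polynomial approximation.* Let $F_q$ be the orthogonal projection of $F$ onto the functions of degree at most $q$ on $\{0,1\}^N$. We have
$$e^{i\xi\cdot(z(s)-x)}=\prod_j\Big(\cos\frac{\xi\cdot h_j}2+i(2s_j-1)\sin\frac{\xi\cdot h_j}2\Big).$$
Consider the part of this product of degree greater than $q$. Its mean square over $s$ and the $h_j$ equals $\mathbb P(\mathrm{Bin}(N,a)>q)$, where $a=\mathbb E\sin^2(\xi\cdot h_1/2)\le\psi(\xi)/\lambda$. This probability is at most $(Na)^q/q!\le(N/\lambda)^qe^{\psi(\xi)}$. By Plancherel's theorem,
$$2^{-N}\sum_s\mathbb E|F(s)-F_q(s)|^2\le|X|^{-1}(N/\lambda)^q\|f\|_\psi^2 .$$
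The $h_j$ are exchangeable, so each summand depends only on $|s|$. The standard entropy bound gives
$$2^{-N}\binom N{N/2+ub}\ge\frac{e^{-4(ub)^2/N}}{N+1}\ge\frac{e^{-4t^2b}}{N+1}=e^{-O(q)}.$$
Since $N/\lambda\to0$, Markov's inequality yields
$$\mathbb P\big(|F(s)-F_q(s)|>e^{-13tq}\big)\le e^{O(q)}(N/\lambda)^q\to0,\tag{6}$$
with the same uniformity as in (5).

For $\sigma\in\{0,1\}^n$, form $s(\sigma)$ by repeating each coordinate $b$ times, and put $p(\sigma)=F_q(s(\sigma))$. This polynomial has degree at most $q$. If $|\sigma|=n/2+u$, then $|s(\sigma)|=N/2+ub$. So (5) and (6) give $\mathbb E|\mathrm{Bad}|=o(2^n)$. This contradicts Lemma 4.1 and proves the claim of Step 1.

*Step 4: induction on $d$.* For $d=1$ the claim is the theorem. For $d>1$ it says that $E_0=E'+\mathbb Rv$ up to a null set, for some measurable $E'\subset v^\perp$. On $v^\perp$ define
$$f_1(y)=\int f(y+\tau v)\varphi(\tau)\,d\tau,$$
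where $\varphi$ is real and $\hat\varphi\in C_c^\infty(\mathbb R)$. Such $\varphi$ are dense in real $L^2$, so we may assume that $f_1\ne0$. We have
$$\hat f_1(\eta)=\frac1{2\pi}\int\hat f(\eta+\zeta v)\hat\varphi(-\zeta)\,d\zeta .$$
By (1) and Cauchy–Schwarz, $\|f_1\|_{\psi_1}<\infty$ for $\psi_1=\frac12\psi|_{v^\perp}$. This is an exponent on $v^\perp$ that satisfies (2). Since $f_1$ vanishes almost everywhere on $E'$, the induction hypothesis shows that $E'$ is null. ∎

### 4.2 Index Below $4/3$

Fix $\alpha\in(1,4/3)$. Since $\alpha/2<2-\alpha$, we can choose $\gamma\in(1/2,1)$ and $\tau>0$ with
$$\tau\gamma>\alpha/2,\qquad\tau(2-\gamma)<2-\alpha.\tag{7}$$
Let $\mathcal G$ be the set of real $1$-periodic functions $g(x)=\sum_mg_me^{2\pi imx}$ with $|g_m|\le Ce^{-c|m|^\gamma}$ for some $C,c>0$. It is an algebra, and it is closed under integer dilations. For a weight $\Psi$, put $\|g\|_{1,\Psi}=\sum_m|g_m|e^{\Psi(m)}$. We write $\{y\}$ for the fractional part of $y$ and $\langle y\rangle$ for its distance to $\mathbb Z$.

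The exponent will have two ingredients. The first is
$$\Psi_0(\xi)=\sum_{j\ge1}\log^2(j+1)\,\big(1-\cos(2\pi2^{-j}\xi)\big),$$
whose only purpose is to make the kernel bounded. For $\xi\ge0$ and $j\ge2$, the $j$th cosine is nonpositive whenever the binary digits of $\xi$ at $2^{j-1}$ and $2^{j-2}$ differ. The finite set of such $j$ determines $\lfloor\xi\rfloor$. Hence
$$\int_0^\infty e^{-\Psi_0/2}d\xi\le\prod_{j\ge2}\big(1+e^{-\log^2(j+1)/2}\big)<\infty.$$

The second ingredient is a block of nearly equal jumps. For $M=2^p$, put $N=\lceil M^\alpha\rceil$, $T=M^{10}$, and
$$h_j=\frac{1+T^{-1}+\dots+T^{-(j-1)}}M,\qquad\Psi_M(\xi)=\sum_{j=1}^N\big(1-\cos2\pi h_j\xi\big).$$
The next lemma says that a block can be added at almost no cost, provided that the function is changed on a small set.

**Lemma 4.3.** Let $g\in\mathcal G$, and let $\Psi$ be the sum of $\Psi_0$ and finitely many blocks. There are functions $g^{(M)}\in\mathcal G$ such that, as $M\to\infty$,

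1. the measure of $\{x\in[0,1):g^{(M)}(x)\ne g(x)\}$ tends to $0$;
2. $\sup|g^{(M)}-g|\to0$;
3. $\limsup\|g^{(M)}\|_{1,\Psi+\Psi_M}\le\|g\|_{1,\Psi}<\infty$.

**Proof.** Throughout, $p$ is large.

*Step 1: frequencies of small weight.* Define
$$w(m)=2\pi\sum_{j\ge1}\log^2(j+1)\langle2^{-j}m\rangle,\qquad W(m)=w(m)+2\pi\sum_{j=1}^N\langle h_jm\rangle .$$
Then $W\ge\Psi_0+\Psi_M$. Since $W$ is subadditive, $\|\cdot\|_{1,W}$ is submultiplicative. For integers $l\ge0$ and $n$, the terms of $w(2^ln)$ with $j\le l$ vanish, so
$$w(2^ln)\le C\log^2(l+2)\log^2(|n|+2).$$
In particular, $\Psi(m)=O(\log^2(|m|+2))$ and $\|g\|_{1,\Psi}<\infty$.

Put $\xi_i=T^{i-1}-T^i$ for $1\le i\le N$, and $\xi_{N+1}=T^N$. Then $\sum_i\xi_i=1$. Modulo $1$, we have $\xi_ih_j\equiv0$ for $j<i$, and $\xi_ih_j\equiv T^{i-j}/M$ for $j\ge i$. Let
$$\Xi=\{2^l\xi_i:0\le l\le p,\ 1\le i\le N+1\}\cup\{M\}.$$
Each $\xi\in\Xi$ satisfies $\langle\xi h_j\rangle\le2/T$ for all $j$ with at most one exception. Each is also a power of two, or a difference of two such powers, with exponents $O(pN)$. Therefore, for $\xi\in\Xi$ and $n\in\mathbb Z$,
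$$W(n\xi)\le Cp^2\log^2(|n|+2)+\pi+4\pi N|n/T|^\gamma\le p^5+|n/M^5|^\gamma.\tag{8}$$
For the last inequality, use $NM^{-5\gamma}\to0$, and bound the logarithmic term separately for $|n|\le M^6$ and $|n|>M^6$.

*Step 2: integer statistics that locate $x$.* Take $u$ from Lemma 2.3 with $\omega(s)=s^\gamma$ and $\delta=1/2$. Put $\eta=M^{-3}$ and $u_\eta=\eta^{-1}u(\cdot/\eta)$. Let $S=\{\cdot\}*u_\eta$. Then $S(y)=\{y\}$ when $\langle y\rangle\ge2\eta$, and $|S_n|\le Ce^{-|n/M^3|^\gamma}$. By (8), $\|S(\xi\,\cdot)\|_{1,W}\le e^{2p^5}$ for $\xi\in\Xi$. Define
$$Z_l(x)=\sum_{i=1}^{N+1}S(2^l\xi_ix)\quad(0\le l\le p),$$
$$B_0=Z_p-S(M\,\cdot),\qquad B_l=2Z_{l-1}-Z_l\quad(1\le l\le p).$$
These functions belong to $\mathcal G$, and $\|B_l\|_{1,W}\le e^{3p^5}$.

Suppose that $\langle\xi x\rangle\ge2\eta$ for all $\xi\in\Xi$. This excludes a subset of $[0,1)$ of measure at most $4\eta|\Xi|=o(1)$. Since $\sum\xi_i=1$, we have $Z_l(x)\equiv2^lx$ modulo $1$. Thus every $B_l(x)$ is an integer. For $b\in\mathbb Z^{p+1}$, put $a(b)=b_0+\sum_{l=1}^p2^{p-l}b_l$. With $B=(B_0,\dots,B_p)$, telescoping gives $MZ_0(x)=a(B(x))+\{Mx\}$. Hence
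$$x\equiv\frac{a(B(x))+\{Mx\}}M\pmod1.\tag{9}$$

For $y$ uniform on $[0,1)$ and an integer $K\ge1$, the covariance of $\{y\}$ and $\{Ky\}$ is $1/(12K)$. Since $\xi_{i'}=T^{i'-i}\xi_i$ for $i<i'\le N$, each sum $\sum_{i\le N}\{2^l\xi_ix\}$ has mean $N/2$ and variance at most $N$. By Chebyshev's inequality, all $p+1$ sums lie within $p\sqrt N$ of $N/2$ outside a set of measure $(p+1)/p^2$.

Let $J$ be the set of integers within $4p\sqrt N$ of $N/2$. We have found a set $G\subset[0,1)$ of measure $1-o(1)$ on which (9) holds, $\langle Mx\rangle\ge2\eta$, and $B(x)\in J^{p+1}$.

*Step 3: interpolation.* For $b\in J^{p+1}$, put
$$L_b=\prod_{l=0}^p\ \prod_{j\in J\setminus\{b_l\}}\frac{B_l-j}{b_l-j}\in\mathcal G.$$
On $G$, this is the indicator of $\{B=b\}$. It has $O(p^2\sqrt N)$ factors, each of norm at most $e^{4p^5}$. Hence
$$\sum_b\|L_b\|_{1,W}\le\exp(p^8\sqrt N).$$

*Step 4: replacing the tail of $g$.* Let $r(x)=\sum_{|m|>M^\tau}g_me^{2\pi imx}$. Let $\chi=1_{[\eta,1-\eta]}*u_\eta$, which is supported in $(0,1)$ and equals $1$ on $[2\eta,1-2\eta]$. Let $r_b$ be the $1$-periodic function equal to $\chi(y)\,r((a(b)+y)/M)$ on $[0,1]$. Its Fourier coefficients satisfy
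$$|(r_b)_n|\le C\sum_{|m|>M^\tau}|g_m|\exp\big(-|(n-m/M)/M^3|^\gamma\big).$$
Using $|n/M^5|^\gamma\le|(n-m/M)/M^5|^\gamma+|m/M^6|^\gamma$, we get
$$\sum_n|(r_b)_n|e^{|n/M^5|^\gamma}\le CM^3\sum_{|m|>M^\tau}|g_m|e^{|m/M^6|^\gamma}\le e^{-cM^{\tau\gamma}},$$
where $c>0$ does not depend on $M$ or $b$. In particular $r_b\in\mathcal G$. Put
$$R(x)=\sum_bL_b(x)\,r_b(Mx),\qquad g^{(M)}=g-r+R.$$

By (9), $R=r$ on $G$. This proves statement 1. By (8), Step 3 and the first inequality in (7),
$$\|R\|_{1,W}\le\exp\big(p^8\sqrt N+p^5-cM^{\tau\gamma}\big)\to0.$$
Together with $\sup|r|\to0$, this proves statement 2. Since $\Psi-\Psi_0$ is bounded, it also gives $\|R\|_{1,\Psi+\Psi_M}\to0$.

Finally, the second inequality in (7) gives, uniformly for $|m|\le M^\tau$,
$$\Psi_M(m)\le8\pi^2Nm^2/M^2=o(1)\,|m|^\gamma .$$
By dominated convergence, $\|g-r\|_{1,\Psi+\Psi_M}\to\|g\|_{1,\Psi}$. Statement 3 follows. ∎

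**Theorem 4.4.** For every $\alpha\in(1,4/3)$ there is a locally characteristic CID kernel on $\mathbb R$, of index $\alpha$, with the following property. For every $\varepsilon>0$, there are mutually singular probability measures $P,Q$ whose kernel means agree on a closed $1$-periodic set of measure at least $1-\varepsilon$ per period.

**Proof.** By periodizing the functions of Lemma 2.3, choose $f_l\in\mathcal G$, $l\ge1$, such that $\sup|f_l|=1$ and $f_l$ vanishes outside a set of measure $2^{-l}$ per period.

Start with $\Psi=\Psi_0$. At stage $j$, apply Lemma 4.3 to the current versions of $f_1,\dots,f_j$ with a common $M_j>M_{j-1}$, and add $\Psi_{M_j}$ to $\Psi$. Take $M_j$ so large that each function changes by at most $2^{-j-1}$, changes only on a set of measure at most $2^{-j-1}$, and increases its weighted norm by at most $2^{-j-1}$.

The successive versions of $f_l$ converge uniformly to a function $f_l^\infty$ with $\sup|f_l^\infty|\ge1/2$. This function vanishes outside a set of measure $2^{1-l}$ per period. By Fatou's lemma, $\|f_l^\infty\|_{1,\Psi_\infty}<\infty$, where $\Psi_\infty=\Psi_0+\sum_j\Psi_{M_j}$.

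Put $\psi(\xi)=\frac12\Psi_\infty(\xi/2\pi)$. For $s>0$, its jump measure satisfies $\int|x|^s\nu(dx)<\infty$ if and only if $\sum_jM_j^{\alpha-s}<\infty$, that is, if and only if $s>\alpha$. Thus $\psi$ is an exponent of index $\alpha$. Since $\Psi_\infty\ge\Psi_0$, we have $e^{-\psi}\in L^1$, so $\psi$ defines a CID kernel. As $\alpha>1$, the kernel is locally characteristic by Theorem 3.3. Lemma 2.4, applied to $f_l^\infty$ with $2^{1-l}\le\varepsilon$, gives $P$ and $Q$. ∎

Tensor products with a Gaussian kernel give, in every dimension, CID kernels that are locally characteristic but not almost surely characteristic.

## 5. Connection to Machine Learning

The theorems have the following consequences for algorithms that see an RKHS function only on part of the space.

- **Tests at random locations.** Chwialkowski et al. (2015) use $d_J^2=J^{-1}\sum_{j\le J}(m_P(T_j)-m_Q(T_j))^2$, where the $T_j$ are independent with a common density. Under (2), $d_1>0$ almost surely whenever $P\ne Q$. Under the weaker condition $V=\{0\}$, the probability that $d_J=0$ tends to zero geometrically in $J$ for each fixed pair $P\neq Q$, provided that the density is positive on some open set. For the kernels of Theorem 4.4, given any $J$ and any density, some pair $P\ne Q$ has $d_J=0$ with probability as close to one as we wish.

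- **The convolution trick.** Convolving two CID kernels adds their exponents and intersects their subspaces $V$. Thus both $V=\{0\}$ and condition (2) are preserved under convolution with any CID kernel.

- **Gaussian process prediction.** Observe a Gaussian process with a CID covariance on an open set $U$. The conditional variance at $y$ is zero exactly when every $f\in\mathcal H$ vanishing on $U$ also vanishes at $y$. By Theorem 3.2 and the construction in Theorem 3.3, this happens exactly when $\pi_Vy\in\overline{\pi_VU}$. Hence the no-empty-ball property of Vazquez and Bect (2010) holds on $\mathbb R^d$ if and only if the Lévy process has bounded variation. Their sufficient condition, polynomial growth of $1/\hat\kappa$, corresponds to $\psi(\xi)=O(\log|\xi|)$.

## 6. Conclusion

The determining open sets of a CID kernel are described completely by the directions in which its Lévy process has bounded variation. Sets of positive measure behave differently. Let $\beta_*$ be the infimum of the numbers $\beta$ such that every CID kernel on $\mathbb R$ of index greater than $\beta$ is almost surely characteristic. The corresponding number for open sets is $1$, whereas we have proved that
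$$4/3\le\beta_*\le3/2.$$
We have not determined the exact value of $\beta_*$.

## Appendix A. Polynomials on the Boolean Cube

For $j\le n/2$, let $H_j$ be the space of real homogeneous multilinear polynomials $h$ of degree $j$ in $n$ variables with $\sum_i\partial_ih=0$.

**Proposition A.1** (Filmus and Mossel, 2019, Corollary 3.9, Theorem 3.10, Lemma 3.12 and Section 6.1). We have $\dim H_j=\binom nj-\binom n{j-1}$. For $K\le n/2$, every function $g$ of degree at most $K$ on $\{0,1\}^n$ has a unique representation
$$g(\sigma)=\sum_{j=0}^KG_j(|\sigma|)(\sigma),$$
where $G_j$ is an $H_j$-valued polynomial in one variable, of degree at most $K-j$. Conversely, every such sum has degree at most $K$. There are Euclidean norms on the spaces $H_j$, independent of $\ell$, for which
$$\sum_{|\sigma|=\ell}g(\sigma)^2=\sum_{j=0}^K\binom{n-2j}{\ell-j}\|G_j(\ell)\|^2.\tag{10}$$

Filmus and Mossel attribute the representation to Blekherman and the underlying $L^2$ theory to Dunkl.
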